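# Probabilistic Explanations for Small Neural Networks over Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\delta$-sufficient reason ($\delta$-SR) for a decision $\mathcal M(x)$ is a set of features whose values in $x$ lead to that decision with probability at least $\delta$. Small $\delta$-SRs are hard to compute, and even to approximate, for decision trees and for neural networks. If a small error in $\delta$ is allowed, explanations of optimal size are known to be efficiently computable for linear models under the uniform distribution. We prove that neither linearity nor independence is needed. For every fixed $\varepsilon>0$, we compute in polynomial time a $(\delta-\varepsilon)$-SR that is no larger than the smallest $\delta$-SR. The model can be any neural network with a bounded number of non-input neurons, arbitrary weights and any of the usual activation functions. The features can come from any graphical model of bounded degree and treewidth whose table entries are bounded away from zero. The proof rests on a Littlewood–Offord theorem for Markov fields on trees that assumes no decay of correlations. The problem becomes NP-hard if the bound on the network, the degree, the treewidth or the entries is dropped.

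## 1 Introduction

Formal XAI asks for explanations of a classifier's decisions that come with mathematical guarantees. One of its basic objects is the *sufficient reason* (Darwiche and Hirth, 2020), a part of the input that already determines the output.

**Example 1.** Let $\mathcal M$ be the network with two hidden neurons that accepts $z\in\{0,1\}^5$ when
$$\operatorname{ReLU}(z_1+z_2-1)+\operatorname{ReLU}(2z_3+z_4+z_5-2)\ \ge\ 1 .$$
It accepts $x=(1,1,1,0,0)$. The values $x_1=x_2=1$ explain this decision, since they force acceptance whatever the other features are.

In general, a model $\mathcal M$ maps instances with $d$ features, each ranging over a finite set, to classes. For $S\subseteq[d]$, we write $z_S$ for the restriction of an instance $z$ to $S$.

**Definition 1.** A set $S\subseteq[d]$ is a *sufficient reason* for $x$ if $\mathcal M(z)=\mathcal M(x)$ whenever $z_S=x_S$.

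An explanation is useful only if it is short, and sufficient reasons can be long because they must cover even the least likely instances. Probabilistic sufficient reasons (Wäldchen et al., 2021) are allowed to ignore such instances, but they are very hard to compute.

Subercaseaux, Arenas and Meel (2025) found a first tractable case. After a small perturbation of the target probability, explanations of minimum size can be computed for linear models under the uniform distribution. Their algorithm ranks the features and keeps a prefix of the ranking, and its correctness depends on both assumptions. We show that explanations of optimal size can also be found for nonlinear models and dependent features, where no such ranking exists.

## 2 Probabilistic Sufficient Reasons

Fix a model $\mathcal M$, an instance $x$, and a distribution $\mathbf D$ of full support. The *value* of $S\subseteq[d]$ is
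$$\operatorname{val}(S)=\Pr_{z\sim\mathbf D}\big[\mathcal M(z)=\mathcal M(x)\ \big|\ z_S=x_S\big].$$

**Definition 2.** A *$\delta$-SR* is a set $S$ with $\operatorname{val}(S)\ge\delta$. The smallest size of a $\delta$-SR is denoted by $\operatorname{Min}(\delta)$.

### 2.1 Structured Distributions

We describe $\mathbf D$ by a graphical model on $n\ge\max(d,2)$ variables. The first $d$ are the features. The others are latent and cannot appear in an explanation.

**Definition 3.** A distribution $\mathbf D$ is *$b$-structured*, with graph $G$ on $[n]$, if:

1. every variable takes at most $b$ values;
2. $\mathbf D(z)\propto\prod_Q\psi_Q(z_Q)$, with one table $\psi_Q$ per clique $Q$ of $G$ and rational entries in $[1/b,1]$;
3. deleting at most $b$ designated variables, the *hubs*, leaves a graph of maximum degree and treewidth at most $b$.

Provided their parameters are bounded away from zero, this covers product distributions, naive Bayes distributions, Markov chains, hidden Markov models and tree-shaped Bayesian networks of bounded degree. It covers mixtures of boundedly many of these on a common graph, with the mixture index as a hub. It also covers the Ising model on a binary tree at any fixed temperature, including temperatures with long-range order.

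### 2.2 Models with a Bottleneck

The models we study compress the input into a few numbers and then decide from those numbers. To handle smooth activations, we use o-minimal structures on the real field (van den Dries, 1998). A *definable family* of subsets of $\mathbb R^r$ is the family of fibres of a single definable subset of $\mathbb R^k\times\mathbb R^r$. The relevant example is a family given by a fixed formula in arithmetic operations, $\exp$ and $\operatorname{erf}$, with $k$ real parameters (Wilkie, 1996; Speissegger, 1999).

**Definition 4.** Let $\mathcal E$ be a definable family of closed subsets of $\mathbb R^r$. A model $\mathcal M$ has *type $(r,m,\mathcal E)$ over $G$* if it comes with a map
$$F(z)=\sum_{Q\subseteq[d]\text{ clique of }G}f_Q(z_Q)\ \in\ \mathbb Q^r$$
with the following property. For every class there is a Boolean combination $\mathcal R$ of at most $m$ closed sets, each convex or in $\mathcal E$, such that $z$ receives that class if and only if $F(z)\in\mathcal R$.

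The tables $f_Q$ are arbitrary and written in binary, and no margin is assumed. Our algorithm reads these tables and evaluates $\mathcal M$ as a black box. It needs no description of $\mathcal R$.

**Example 2.** The following models have bounded $r$ and $m$, with a fixed $\mathcal E$.

- **Linear and additive models**, and any function of boundedly many of them.
- **Neural networks with boundedly many non-input neurons**, with activations such as ReLU, sigmoid, tanh, softplus or GELU. Here $F$ lists the linear forms in the features that feed the neurons. The family $\mathcal E$ consists of the sets on which one output is at least another (or at least $0$), with the remaining weights as parameters. For ReLU networks, halfspaces suffice.
- **Multiclass linear models of rank $r$**, with any number of classes. Take $\mathcal R$ to be the convex hull of the values of $F$ on the class.
- **One-dimensional convolutional ReLU networks** with bounded receptive field and any number of channels, followed by a linear map to $r$ logits. Each window is a clique of $G$.

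## 3 Approximating $\delta$-Sufficient Reasons

We first recall what is known. Minimum $1$-SRs are $\Sigma_2^p$-hard for neural networks (Barceló et al., 2020), and small size does not help: the problem is $\Sigma_2^p$-complete for ensembles of five perceptrons, and checking a given explanation is coNP-complete for two (Bassan et al., 2025). For $\delta<1$, Wäldchen et al. (2021) proved $\mathrm{NP}^{\mathrm{PP}}$-hardness and strong inapproximability for general networks. Decision trees are hard as well (Arenas et al., 2022), even with a large error in $\delta$ (Kozachinskiy, 2023).

Positive results other than that of Subercaseaux et al. (2025) give different guarantees. Blanc et al. (2021) explain most instances of a black box under the uniform distribution, with size bounded in terms of the average certificate complexity. Bassan et al. (2026) and Koriche and Bounia (2026) obtain algorithms for global explanations. Wang et al. (2021) handle dependent features by a search that does not guarantee optimal size.

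### 3.1 A Relaxation: $\varepsilon$-Optimal $\delta$-SRs

Some error in $\delta$ is unavoidable, since computing $\operatorname{Min}(\delta)$ is #P-hard already for linear models (Subercaseaux et al., 2025). We allow no error in the size.

**Definition 5.** A set $S$ is an *$\varepsilon$-optimal $\delta$-SR* if $|S|\le\operatorname{Min}(\delta)$ and $\operatorname{val}(S)\ge\delta-\varepsilon$.

This guarantee serves both tasks by which Subercaseaux et al. motivate their own relaxation. A user who wants brevity applies it to $\delta$. A provider who must deliver a true $\delta$-SR applies it to $\delta+\varepsilon$. Section 5 compares the two notions. Our main result is the following.

**Theorem 1.** *Fix $b$, $r$ and $\mathcal E$. There are a constant $C$ and a randomized algorithm with the following property. Its input, of length $\ell$, consists of a $b$-structured distribution, a model of type $(r,m,\mathcal E)$ over the same graph, an instance $x$, and $\delta,\varepsilon,\gamma\in(0,1]$. With probability at least $1-\gamma$ it returns an $\varepsilon$-optimal $\delta$-SR, using*
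$$n^{C(m/\varepsilon)^3}\cdot\operatorname{poly}\big(\ell,\log(1/\gamma)\big)$$
*time and evaluations of the model.*

Thus every class in Example 2 has a polynomial-time approximation scheme. For instance, for five perceptrons and $\delta=1$, we find in polynomial time a $0.99$-SR no larger than the minimum sufficient reason, although the size of the latter is $\Sigma_2^p$-hard to compute. To our knowledge, Theorem 1 is new both for two perceptrons under the uniform distribution and for one perceptron under a Markov chain.

The proof has two ingredients: (i) values can be estimated by sampling, and (ii) polynomially many candidate explanations suffice. Nearly all the work goes into the second.

### 3.2 Estimating the Value of an Explanation

The graph $G$ has treewidth at most $2b$, so variable elimination samples from $\mathbf D$ conditioned on $z_S=x_S$ in polynomial time. Hoeffding's inequality then gives the following.

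**Fact 1.** *Among $M$ independent samples, the fraction classified like $x$ is within $s$ of $\operatorname{val}(S)$, except with probability $2e^{-2s^2M}$.*

### 3.3 Feature Selection

For a linear model under the uniform distribution, the $d+1$ prefixes of one ranking contain a best explanation of every size. Two neurons already destroy this property.

**Example 3.** In Example 1, under the uniform distribution, the best single feature is $3$. It has value $13/16$, against $11/16$ for feature $1$ or $2$. The unique best pair is $\{1,2\}$, with value $1$, while pairs containing $3$ reach at most $7/8$.

The next lemma replaces the ranking.

**Lemma 1.** *In the setting of Theorem 1, one can compute deterministically, in time $n^{C(m/\varepsilon)^3}\operatorname{poly}(\ell)$, a list $\mathcal S$ of subsets of $[d]$ such that every $S\subseteq[d]$ has some $S'\in\mathcal S$ with*
$$|S'|=|S|\qquad\text{and}\qquad\operatorname{val}(S')\ge\operatorname{val}(S)-\varepsilon .$$

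The proof is in Appendices A.1–A.6, and its outline is as follows. We group the variables into the nodes of a tree. For any $S$ and $K$, we show that one can delete $O(K)$ nodes and choose coordinates on $\mathbb R^r$ so that two things hold at once (Theorem 2):

- each remaining component contributes variance $O(1)$ to $F$;
- $F$ lies within distance $\rho\geq1$ of the (slightly shifted) decision boundary with probability $O(m\rho/\sqrt K)$.

We may therefore smooth the classifier at scale $\rho=K^{1/6}$. After smoothing, each component matters only through its partition function and its first eight moments. These take polynomially many distinguishable values, and a dynamic program finds a representative for each.

The closest earlier argument is that of De (2018) for stochastic knapsack, which concerns one threshold and independent summands. It combines the critical index of Servedio (2007) with moment matching by dynamic programming, and we follow that plan. Gopalan et al. (2010) use the critical index for several halfspaces, also under independence. Our new ingredient is Theorem 2, which takes the place of the critical index for dependent variables and curved boundaries.

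Related Littlewood–Offord bounds are known for independent signs and definable sets or sets in convex position (Fox et al., 2023; Grebennikov and Kwan, 2025), for polytopes (O'Donnell et al., 2019), and for Ising models (Chang, 2024). Our proof uses Auerbach's maximal-determinant bases, the rescaling of Forster (2002), the antichain argument of Erdős (1945), and Lindeberg's replacement method.

> **Algorithm 1: ShortlistExplainer**
>
> 1. Compute the list $\mathcal S$ of Lemma 1 with error $\varepsilon/3$.
> 2. Estimate the value of each $S\in\mathcal S$ from $\lceil5\varepsilon^{-2}\ln(2|\mathcal S|/\gamma)\rceil$ samples.
> 3. Return a smallest $S\in\mathcal S$ whose estimate is at least $\delta-2\varepsilon/3$.

*Proof of Theorem 1.* The list contains $[d]$, whose estimate is $1$, so Algorithm 1 always returns a set. By Fact 1 and a union bound, with probability at least $1-\gamma$ all estimates are within $\varepsilon/3$ of the true values. Suppose this happens.

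By Lemma 1, the list contains a set of size $\operatorname{Min}(\delta)$ and value at least $\delta-\varepsilon/3$. This set passes the test in line 3, so the output has size at most $\operatorname{Min}(\delta)$. Any set that passes has value at least $\delta-\varepsilon$. The running time follows from Lemma 1. ∎

## 4 The Limits of Tractability

None of the four structural bounds in Theorem 1 can simply be removed.

**Proposition 1.** *Computing a $0.1$-optimal $0.9$-SR is NP-hard in each of the following settings, with binary features, linear $F$, and all other parameters bounded:*

1. *$r$ is unbounded, even under the uniform distribution;*
2. *the treewidth is unbounded, even for linear models with weights in $\{0,1\}$;*
3. *table entries may be as small as $1/d^2$, even for product distributions and $r=1$;*
4. *the degree is unbounded, even if $G$ is a forest and $r=2$.*

In all four reductions (Appendix A.7) the distribution is a Bayesian network in which each variable has at most two parents.

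## 5 Exactly Minimum Explanations

Subercaseaux et al. (2025) call $S$ a *$(\delta,\varepsilon)$-min-SR* if it is a minimum $\delta^\star$-SR for some $\delta^\star\in[\delta-\varepsilon,\delta+\varepsilon]$. This asks for more than Definition 5, and their algorithm is also polynomial in $1/\varepsilon$. Neither property extends to small networks.

**Proposition 2.** *Suppose that some problem in $\mathrm W[1]$ has no randomized fixed-parameter algorithm. Then, for Boolean functions of five perceptrons under the uniform distribution:*

1. *no algorithm computes $\varepsilon$-optimal $\delta$-SRs in time $f(\varepsilon)\operatorname{poly}(\ell)$, for any computable $f$;*
2. *no polynomial-time algorithm computes $(3/4,\,1/20)$-min-SRs.*

The proof is in Appendix A.8.

## 6 Conclusions and Future Work

We have shown that probabilistic explanations of optimal size can be computed in polynomial time for models with a narrow bottleneck, over a broad class of dependent features. For small networks, a small error in the probability turns a $\Sigma_2^p$-hard problem into a polynomial one.

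Several questions remain. First, the result classifies the problem's complexity but does not give a practical algorithm, since the constant in the exponent is very large. Proposition 2 shows that the exponent must depend on $\varepsilon$, and we do not know the best dependence.

Second, our features take boundedly many values, so real-valued features have to be discretized. It would be useful to treat them directly.

Third, parts 3 and 4 of Proposition 1 use more than one threshold. For a single perceptron, they leave open whether bounded treewidth alone suffices.

## Appendix

The letters $C,c,c_1,c_2,\dots$ denote positive constants that depend only on $b,r,\mathcal E$ and on the parameters $\Delta,p$ below. Unnumbered constants may change from line to line. Norms of vectors are Euclidean.

### A.1 Tree Fields

Let $T$ be a rooted tree of maximum degree at most $\Delta$, where $\Delta\ge2$, and let $0<p\le1/2$. A *tree field* is a random vector $(Y_v)_{v\in T}$ on a product of finite sets such that:

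- its law is proportional to a product of positive node and edge factors;
- each $Y_v$ takes each of its values with probability at least $p$, given all other coordinates.

A *score* is a function $F(Y)\in\mathbb R^r$ that is a constant plus a sum of node terms $f_v(Y_v)$ and edge terms $f_{vw}(Y_v,Y_w)$.

A *piece* is a nonempty connected set $P$ of nodes. We write $\partial P$ for its outside neighbours, and $F_P$ for the sum of the terms that involve a node of $P$. Two pieces are *separated* if they are disjoint and no edge joins them. Two properties follow directly from the definition.

- **(T1)** Any assignment to $k$ nodes has probability at least $p^k$, also after conditioning on the values of other nodes. Such conditioning yields a tree field with the same $\Delta$ and $p$.
- **(T2)** Let $P_1,\dots,P_k$ be pairwise separated. Given the values outside their union, the $Y_{P_i}$ are independent, the law of $Y_{P_i}$ depends only on $Y_{\partial P_i}$, and $F-\sum_iF_{P_i}$ is constant.

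For a set $U$ of nodes and $u\in\mathbb R^r$, define
$$\Sigma_U=\mathbb E\operatorname{Cov}(F\mid Y_{T\setminus U}),\qquad \sigma_u(U)=u^\top\Sigma_Uu=\min_\phi\ \mathbb E\big(u\cdot F-\phi(Y_{T\setminus U})\big)^2 .$$
The last expression shows that $\sigma_u$ is monotone in $U$. By (T2), it is additive over pairwise separated pieces.

**Lemma 2.** *Every real-valued score satisfies $\mathbb E|F-\mathbb EF|^8\le C\operatorname{Var}(F)^4$, and hence $\mathbb E|F-\mathbb EF|^4\le C\operatorname{Var}(F)^2$.*

*Proof.* Reveal the nodes one at a time, parents before children, and let $D_v$ be the increments of the Doob martingale of $F$. Suppose $v$ has parent $w$, and let $P$ be the subtree rooted at $v$. Given $Y_w$, this subtree is independent of the rest, so
$$D_v=\mathbb E[F_P\mid Y_w,Y_v]-\mathbb E[F_P\mid Y_w].$$
Thus every increment, including the root's, depends on at most two nodes. By (T1), $\|D_v\|_\infty^2\le p^{-2}\,\mathbb ED_v^2$, and so $\sum_v\|D_v\|_\infty^2\le p^{-2}\operatorname{Var}(F)$. For nonconstant $F$, Azuma's inequality gives
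$$\Pr[|F-\mathbb EF|\ge s]\le2\exp\big(-p^2s^2/(2\operatorname{Var}F)\big).$$
Integrating proves the lemma. ∎

**Lemma 3.** *For every set $U$ and node $v$, we have $\sigma_u(U\cup\{v\})\le p^{-2}\big(\sigma_u(U)+\sigma_u(\{v\})\big)$.*

*Proof.* Assume $v\notin U$, and condition on the values outside $U\cup\{v\}$. Let $\mu$ be the law of $(Y_U,Y_v)$, and let $\pi$ be the product of its two marginals. By (T1), $\mu/\pi\in[p,1/p]$.

Under $\pi$, the inequality holds without the factor $p^{-2}$, by the Efron–Stein inequality. Each of the three quantities is a minimum of expectations of nonnegative functions, so it changes by a factor of at most $1/p$ between $\mu$ and $\pi$. Averaging over the conditioning finishes the proof. ∎

We also need two standard facts about trees. Call a set of nodes *closed* if it contains the root and the lowest common ancestor of any two of its members.

- **(T3)** Any $k$ nodes lie in a closed set of at most $2k+1$ nodes, their *closure*. If $H$ is closed, then $T-H$ has at most $\Delta|H|$ components, and each component $P$ has $|\partial P|\le2$. Indeed, two nodes of $H$ with parents in $P$ would have their lowest common ancestor in $P$.
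- **(T4)** If no set of at most $K$ nodes meets all members of a family of pieces, then the family has $K+1$ disjoint members. Indeed, take a member whose top node is deepest. Every member that meets it contains that node. Discard all these members and repeat.

### A.2 Decision Boundaries

A set $X\subseteq\mathbb R^r$ is *$\theta$-flat with normal $u$*, where $|u|=1$, if
$$|u\cdot(y-y')|\le\theta\,|y-y'|\qquad\text{for all }y,y'\in X.$$
For a closed set $E$ and $t>0$, let $E^t=\{y:\operatorname{dist}(y,E)\le t\}$. A *wall* is the image of the boundary of $E^t$ under an invertible linear map, where $t>0$ and $E$ is closed and convex or belongs to $\mathcal E$.

**Lemma 4.** *For every $\theta>0$, each wall is a union of at most $C(\theta)$ sets that are $\theta$-flat.*

*Proof.* If $E$ is convex, the wall is the boundary of a closed convex set. Choose an outer unit normal at each of its points, and partition the points according to the nearest member $u$ of a $\theta$-net of the sphere. If $y,y'$ are in the same part and $\nu$ is the normal at $y$, then
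$$u\cdot(y'-y)\le\nu\cdot(y'-y)+\theta|y'-y|\le\theta|y'-y|.$$
The same holds with $y$ and $y'$ exchanged.

For $E\in\mathcal E$ we use the following theorem of Kurdyka and Parusiński (2006). *There is $M=M(r)$ such that every definable subset of $\mathbb R^k\times\mathbb R^r$ is a finite union of definable sets with this property: any two points $y,y'$ of a fibre are joined, within that fibre, by a piecewise smooth arc of length at most $M|y-y'|$.*

The walls that come from $\mathcal E$ form a single definable family, since $t$ and the linear map can be added to the parameters. They have empty interior, being boundaries of closed sets. By $C^1$ cell decomposition, the family splits into finitely many definable families whose fibres are $C^1$ submanifolds of dimension less than $r$.

Split these further, according to the first member $u$ of a $(\theta/M)$-net of the sphere that lies within $\theta/M$ of a unit normal at the point. Then apply the quoted theorem to each part. The velocity $w$ of an arc in a resulting fibre satisfies $|u\cdot w|\le(\theta/M)|w|$. Integrating along the arc shows that the fibre is $\theta$-flat. ∎

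### A.3 A Littlewood–Offord Theorem for Tree Fields

Call a score *$K$-nondegenerate* if, for every $u\ne0$ and every set $H$ of at most $K$ nodes, some component $P$ of $T-H$ has $\sigma_u(P)>0$. In the application, an arbitrarily small perturbation will ensure this.

**Theorem 2.** *Let $K\ge1$ be an integer and $F$ a $K$-nondegenerate score on a tree field. There are a closed set $H_0$ of at most $3rK$ nodes and an invertible matrix $B$ such that the score $BF$ satisfies:*

*(a) $\operatorname{tr}\Sigma_P\le r$ for every component $P$ of $T-H_0$;*

*(b) $\Pr[\operatorname{dist}(BF,X)\le\rho]\le C\rho/\sqrt K$ for every wall $X$ and every $\rho\ge1$.*

*Proof.* **Step 1: choosing coordinates.** Define
$$\tau(u)=\min_{|H|\le K}\ \ \max_{P\text{ component of }T-H}\ \sqrt{\sigma_u(P)} .$$
This function is continuous, satisfies $\tau(su)=|s|\tau(u)$, and is positive for $u\ne0$. Hence $\{u:\tau(u)\le1\}$ is a compact neighbourhood of $0$. Choose the rows $u_1,\dots,u_r$ of $B$ in this set so as to maximize $|\det B|$.

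If $u=\sum_j\alpha_ju_j\ne0$, then replacing $u_j$ by $u/\tau(u)$ multiplies the determinant by $\alpha_j/\tau(u)$. Therefore $\tau(u)\ge\max_j|\alpha_j|$. From now on we write $F$ for $BF$. In the new coordinates,
$$\tau(e_j)\le1\ \text{ for all }j,\qquad \tau(u)^2\ge1/r\ \text{ for all unit }u. \tag{1}$$
Let $H_0$ be the closure of the union of sets attaining $\tau(e_1),\dots,\tau(e_r)$. Then $|H_0|\le3rK$, and (a) follows from monotonicity.

Call the components of $T-H_0$, and the single nodes of $H_0$, the *atoms*. They partition $T$, and each has at most $\Delta$ outside neighbours.

**Step 2: many atoms vary in each direction.** We claim that for every unit vector $u$,
$$\text{at least }c_2K\text{ atoms }A\text{ satisfy }\sigma_u(A)\ge c_1. \tag{2}$$
By (1) and (T4), there are $K+1$ disjoint pieces $Q$ with $\sigma_u(Q)\ge1/r$. Contracting them leaves a tree, which is bipartite, so at least $K/2$ of them are pairwise separated. At most $K/4$ of these contain more than $12r$ nodes of $H_0$. For each of the others, Lemma 3 and additivity give
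$$\frac1r\le p^{-24r}\Big(\sum_{v\in Q\cap H_0}\sigma_u(\{v\})+\sum_{R\text{ component of }Q\setminus H_0}\sigma_u(R)\Big).$$
There are at most $12r(\Delta+1)+1$ summands. So $Q$ contains a piece that lies within one atom and has $\sigma_u\ge c_1$.

We obtain at least $K/4$ such pieces, pairwise separated. A node of $H_0$ accounts for at most one of them. By (a), additivity and monotonicity, a component of $T-H_0$ contains at most $r/c_1$. This proves (2).

**Step 3: balancing the directions.** An atom in (2) may vary much more in other directions than in $u$. We correct this with a second linear map.

Write each $\Sigma_A$ as a sum of $r$ matrices $aa^\top$, and say that these vectors $a$ belong to $A$. We form disjoint *groups* of atoms, continuing as long as fewer than $c_2K$ atoms have been used. By (2), for every unit $u$ some vector $a$ of an unused atom has $(u\cdot a)^2\ge c_1/r$. In particular, the vectors of unused atoms span $\mathbb R^r$.

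Choose $r$ of them, $a_1,\dots,a_r$, with the largest absolute determinant. By Cramer's rule, all the others are combinations of these with coefficients in $[-1,1]$. Hence $\sum_i(u\cdot a_i)^2\ge c_1/r^2$ for every unit $u$. The atoms owning $a_1,\dots,a_r$ form the next group $g$. We get at least $c_2K/r$ groups, each with at most $r$ atoms and with
$$\Sigma_g:=\sum_{A\in g}\Sigma_A\ \succeq\ (c_1/r^2)I .$$

Let $L$ minimize $\sum_g\log\operatorname{tr}(L\Sigma_gL^\top)$ subject to $\det L=1$. The minimum exists because the objective tends to infinity with $\|L\|$. Rescale $L$ to have operator norm $1$, and write $\Sigma'=L\Sigma L^\top$. Then $\operatorname{tr}\Sigma_g'\ge c_1/r^2$.

The derivative of the objective along $e^{sJ}L$ vanishes at $s=0$ for every symmetric $J$ of trace zero. It follows that the average over $g$ of $\Sigma'_g/\operatorname{tr}\Sigma'_g$ is $I/r$.

Fix a unit $u$. The numbers $u^\top\Sigma_g'u/\operatorname{tr}\Sigma_g'$ lie in $[0,1]$ and have average $1/r$. So they are at least $1/(2r)$ for at least a $1/(2r)$ fraction of the groups. Each such group has an atom with $u^\top\Sigma_A'u\ge\operatorname{tr}\Sigma_g'/(2r^2)$.

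The set $A\cup\partial A$ meets the corresponding set of at most $\Delta(\Delta+1)$ other atoms. We can therefore select at least $c_3K$ atoms whose sets $A\cup\partial A$ are disjoint and which satisfy
$$u^\top\Sigma'_Au\ \ge\ c_3\max(1,\operatorname{tr}\Sigma'_A). \tag{3}$$
The selection depends on $u$, but $L$ does not.

**Step 4: extracting fair coins.** Fix a unit $u$ and the atoms selected for it. By (T2), we can generate $Y$ in three stages:

1. sample the values outside the selected atoms;
2. sample two conditionally independent copies of $Y_A$ for each selected atom $A$;
3. keep one copy of each, chosen by a fair coin.

Let $a_A$ be the difference between the two values of $LF_A$. Let $\beta_A$ be the value of $Y_{\partial A}$ that maximizes the conditional variance of $u\cdot LF_A$, and let $s_A$ be that variance. By (3), $s_A\ge c_3\max(1,\operatorname{tr}\Sigma'_A)$. Given $Y_{\partial A}=\beta_A$, Lemma 2 and (T1) yield
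$$\mathbb E(u\cdot a_A)^2=2s_A,\qquad \mathbb E(u\cdot a_A)^4\le Cs_A^2,\qquad \mathbb E|a_A|^2\le2p^{-\Delta}\operatorname{tr}\Sigma_A'\le Cs_A .$$
By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c$ we have both $(u\cdot a_A)^2\ge s_A$ and $|a_A|^2\le Cs_A$. In that case
$$|u\cdot a_A|\ge\theta\max(1,|a_A|), \tag{4}$$
where $\theta\in(0,1)$ depends only on $r,\Delta,p$.

The sets $\partial A$ are disjoint. By (T1), each event $Y_{\partial A}=\beta_A$ has probability at least $p^\Delta$, given the values on the other boundaries. The number $N$ of selected atoms satisfying (4) therefore dominates a binomial variable with $\lceil c_3K\rceil$ trials and constant success probability. Thus $N\ge cK$, except with probability $e^{-cK}\le C/\sqrt K$.

Condition on everything except the coins of these $N$ atoms. After changing the signs of their vectors if necessary,
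$$LF=y_0+\sum_{i\in I}a_i,\qquad u\cdot a_i\ge\theta\max(1,|a_i|), \tag{5}$$
where $y_0$ and the $a_i$ are fixed and $I$ is a uniformly random subset of $[N]$.

**Step 5: the antichain argument.** By Lemma 4, the wall $LX$ is covered by $C$ sets that are $(\theta/2)$-flat, and we may take them closed. Since $\|L\|=1$, the event $\operatorname{dist}(F,X)\le\rho$ puts $LF$ within distance $\rho$ of one of them. Fix one such set $X'$, and apply Step 4 to its normal $u$.

Suppose that $I\subset I'$ both give points within $\rho$ of $X'$, and let $w=\sum_{i\in I'\setminus I}a_i$. By (5), $u\cdot w\ge\theta|w|$ and $u\cdot w\ge\theta|I'\setminus I|$. By flatness,
$$u\cdot w\le\tfrac\theta2(|w|+2\rho)+2\rho\le\tfrac12\,u\cdot w+3\rho .$$
Hence $|I'\setminus I|\le6\rho/\theta$. The sets $I$ that give points within $\rho$ of $X'$ thus form a union of at most $6\rho/\theta+1$ antichains. By Sperner's theorem, each antichain has probability at most $1/\sqrt N$. Summing over the flat sets proves (b). ∎

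### A.4 From Structured Distributions to Tree Fields

We use the following result on tree-partitions (Ding and Oporowski, 1995; for the algorithm, Bodlaender et al., 2022). *Given a graph of maximum degree and treewidth at most $b$, one can compute in polynomial time a partition of its vertices into bags, of size bounded in terms of $b$, such that identifying the vertices of each bag gives a forest.*

Apply this to $G$ without its hubs. The forest has bounded degree. Linking its components in a chain gives a tree $T$ of bounded degree with at most $n$ nodes, which we root arbitrarily. The non-hub part of any clique lies in one bag or in two adjacent bags.

A *context* $h$ is an assignment to the hubs, so there are at most $b^b$ contexts. For fixed $h$, the product $\prod_Q\psi_Q$ is a constant times a product of node and edge factors with values in $[1/C,1]$, and $F$ becomes a score $F^h$. These factors and scores do not depend on the explanation.

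Given $S\subseteq[d]$, call a context, or an assignment to a bag, *allowed* if it agrees with $x$ on $S$. Conditioning $\mathbf D$ on $z_S=x_S$ and on an allowed context $h$ gives a tree field on the allowed assignments. We call it *the field of $(S,h)$*. Its parameters $\Delta$ and $p$ depend only on $b$.

We now fix how $F^h$ is split into terms. Let $o$ be an assignment to all bags that agrees with $x$ on the features, so that $o$ is allowed for every $S$. Write $o[v{:}a]$ for $o$ with the value at $v$ changed to $a$, and set
$$f_v^h(a)=F^h(o[v{:}a])-F^h(o),$$
$$f^h_{vw}(a,a')=F^h(o[v{:}a,\,w{:}a'])-F^h(o[v{:}a])-F^h(o[w{:}a'])+F^h(o).$$
Then $F^h=F^h(o)+\sum_vf_v^h+\sum_{vw}f^h_{vw}$. By linearity, it suffices to check this for a score with one term, where it is immediate.

**Lemma 5.** *Suppose that $\operatorname{tr}\Sigma_{\{v\}}\le r$ for a score $BF^h$ in the field of $(S,h)$. Then every term $f$ involving $v$ satisfies $|Bf|\le C$ on allowed assignments.*

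*Proof.* Take two allowed configurations that differ only at $v$, and let $w$ be the difference between their values of $BF^h$. The neighbours of $v$ take the given values with probability at least $p^\Delta$. Conditionally on this, each of the two values at $v$ has probability at least $p$. Hence $p^{\Delta+2}|w|^2\le\operatorname{tr}\Sigma_{\{v\}}\le r$. Since $o$ is allowed, $Bf$ is a sum of at most two such differences. ∎

### A.5 Representatives for One Component

Fix a closed set $H$, a set $S_0$ of features among the hubs and the bags of $H$, and a component $P$ of $T-H$. A *boundary condition* is a pair $\beta=(h,y_{\partial P})$ that agrees with $x$ on $S_0$. By (T3), there are at most $C$ of them.

For a set $R$ of features in the bags of $P$, we define three objects, with "allowed" referring to $S_0\cup R$.

- $Z_R(\beta)$ is the sum, over allowed configurations of $P$, of the product of the factors involving $P$.
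- $\mathbb E_{R,\beta}$ is the expectation under the corresponding law on these configurations.
- $\Gamma_R(h)$ is the set of values that the terms of $F^h_P$ take on allowed assignments.

Let $\eta=n^{-10}$. We say that $R'$ *mimics* $R$ if $|R'|=|R|$ and, for every $\beta=(h,y_{\partial P})$,
$$\Big|\ln\frac{Z_{R'}(\beta)}{Z_R(\beta)}\Big|\le\eta,\qquad \Big|\mathbb E_{R',\beta}\prod_{i=1}^k\lambda_i(F_P^h)-\mathbb E_{R,\beta}\prod_{i=1}^k\lambda_i(F_P^h)\Big|\le\eta . \tag{6}$$
The second inequality is required for all $k\le8$ and all linear functionals $\lambda_i$ with $|\lambda_i|\le1$ on $\Gamma_R(h)$.

**Lemma 6.** *In time $n^C\operatorname{poly}(\ell)$ one can compute at most $n^C$ sets such that every $R$ is mimicked by one of them.*

*Proof.* For each allowed context $h$, guess a linearly independent list $\Lambda_h$, possibly empty, among the $O(n)$ values of the terms of $F^h_P$. There are $n^C$ guesses. We run the procedure below for each and return the union of the results.

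Call $R$ *valid* if, for every $h$, each vector of $\Gamma_R(h)$ is a combination of $\Lambda_h$ with coefficients in $[-1,1]$. Every $R$ is valid for some guess with $\Lambda_h\subseteq\Gamma_R(h)$ for all $h$: choose from $\Gamma_R(h)$ a basis of its span of maximum volume.

For a valid set, replace each term by its coefficient vector plus $(2,\dots,2)$. All coordinates of the modified terms lie in $[1,3]$. Let $\widetilde F$ be their sum, and let $N_P\le2n$ be their number. Then
$$F_P^h=\Lambda_h\big(\widetilde F-2N_P\mathbf 1\big). \tag{7}$$

Assign each factor and term involving $P$ to the highest node of $P$ that it involves. For $v\in P$, let $P_v$ consist of $v$ and its descendants in $P$. For a set $R$ of features in $P_v$, define validity using only the terms assigned to $P_v$. For valid $R$, put
$$W_R(\beta,a,\alpha)=\sum_{y\,:\ y_v=a}\psi_v^*(y)\,\widetilde F_v(y)^\alpha .$$
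Here $a$ is an allowed value at $v$, $y$ ranges over allowed configurations of $P_v$, and $\alpha$ is a multi-index of degree at most $8$. The function $\psi_v^*$ is the product of the factors assigned to $P_v$, and $\widetilde F_v$ is the sum of the modified terms assigned to $P_v$. There are at most $C$ numbers $W_R$, all in $[C^{-n},C^n]$.

Let $\eta_0=cn^{-27}$. The *key* of $R$ consists of $|R|$, the intersection of $R$ with the bag $v$, and the integers $\lfloor\log_{1+\eta_0}W_R(\beta,a,\alpha)\rfloor$. There are at most $n^C$ keys.

We build a table at each node, from the leaves upward. At $v$, form all unions of a set of features in the bag $v$ with one entry from the table of each child in $P$. Discard the invalid unions, and keep one set per key.

We claim that for every valid $R$, the table at $v$ has an entry with the same size, the same intersection with the bag $v$, and all numbers $W$ within a factor $(1+\eta_0)^{|P_v|}$ of those of $R$.

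To prove this by induction, replace the part of $R$ below each child by the entry that the induction hypothesis provides. The allowed values at $v$ and at its children do not change, so the new set is valid. By the multinomial theorem, each $W$ at $v$ is a sum of products that contain exactly one $W$ from each child. The coefficients are nonnegative and are unchanged by the replacement. So each $W$ changes by a factor of at most $(1+\eta_0)^{|P_v|-1}$. Passing to the stored set with the same key costs one more factor $1+\eta_0$, which proves the claim. The same recursion computes all numbers $W$ exactly in polynomial time.

We return the table at the top node of $P$. Take any $R$, a guess with $\Lambda_h\subseteq\Gamma_R(h)$ for which it is valid, and the entry $R'$ given by the claim. The numbers $Z$ agree within a factor $(1+\eta_0)^n$. The moments $\mathbb E\widetilde F^\alpha$ agree within a factor $(1+\eta_0)^{2n}$ and are at most $(6n)^8$, so they differ by at most $Cn^9\eta_0$.

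By (7), the product in (6) is a polynomial in $\widetilde F$ of degree at most $8$. Since $|\lambda_i|\le1$ on $\Lambda_h$, the absolute values of its coefficients sum to at most $Cn^8$. The two expectations therefore differ by at most $Cn^{17}\eta_0$, which is at most $\eta$ for small enough $c$. ∎

### A.6 Proof of Lemma 1

**The list.** Let $K=\lceil(C_0m/\varepsilon)^3\rceil$ for a large constant $C_0\ge b$. If $n\le K$, list all subsets of $[d]$. Otherwise, go through all closed sets $H$ of at most $9rb^bK$ nodes, and all sets $S_0$ of features among the hubs and the bags of $H$. Apply Lemma 6 to every component of $T-H$, and list all unions of $S_0$ with one computed set per component. There are $O(K)$ components, so this takes time $n^{O(K)}\operatorname{poly}(\ell)$.

Now fix $S\subseteq[d]$. The remaining choices belong to the analysis only.

**Removing ties.** Let $\mathcal R$ be the region of the class $\mathcal M(x)$, a Boolean combination of closed sets $E_1,\dots,E_m$. The map $F$ takes finitely many values. For small $t>0$, each value is either in $E_i$, and hence interior to $E_i^t$, or outside the closed set $E_i^t$.

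Let $\chi$ be the indicator of the same Boolean combination of $E_1^t,\dots,E_m^t$. It is locally constant away from their boundaries. For all $z$ and all sufficiently short vectors $\xi$,
$$\chi(F(z)+\xi)=\mathbf 1[\mathcal M(z)=\mathcal M(x)]. \tag{8}$$

Attach a path of $r(K+1)$ new nodes to the root. They carry independent uniform signs, and for each $j$, exactly $K+1$ of them contribute a term $\pm\zeta e_j$. Let $\xi$ be the sum of these terms, with $\zeta>0$ small enough for (8) to hold. Any $K$ nodes miss a new node for each $j$, so $F^h+\xi$ is $K$-nondegenerate.

**Choosing $S'$.** For each allowed context $h$, apply Theorem 2 to $F^h+\xi$ on the field of $(S,h)$, extended by the new nodes. We obtain a set $H_h$ and a matrix $B_h$. Let $H$ be the closure of $\bigcup_h(H_h\cap T)$, which has at most $9rb^bK$ nodes.

Split $S$ into its part $S_0$ in the hubs and $H$, and its parts $R_P$ in the components $P$ of $T-H$. The list contains a set $S'=S_0\cup\bigcup_PR_P'$ in which each $R_P'$ mimics $R_P$. In particular, $|S'|=|S|$.

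**Smoothing.** Let $\rho=K^{1/6}$ and $\chi_h=\chi\circ B_h^{-1}$. Take the indicator of the points at distance more than $\rho$ from $\{\chi_h=0\}$. Convolve it with a fixed smooth probability density on the unit ball, dilated to radius $\rho$. The result $\varphi_h$ has three properties:

- $0\le\varphi_h\le\chi_h$;
- $\varphi_h=\chi_h$ at points more than $2\rho$ away from the $m$ walls $B_h(\partial E_i^t)$;
- its partial derivatives of order $k\le8$ are bounded by $C\rho^{-k}$.

Let $\Phi=\varphi_h\big(B_h(F^h+\xi)\big)$, where the context $h$ is now random too. Write $\mathbb E_S$ for expectation given $z_S=x_S$. By (8) and Theorem 2(b),
$$\operatorname{val}(S')\ge\mathbb E_{S'}\Phi,\qquad \mathbb E_S\Phi\ge\operatorname{val}(S)-Cm\rho/\sqrt K . \tag{9}$$
It remains to compare the two expectations.

**Comparing the laws of $(h,Y_H)$.** The same pairs $(h,y_H)$ are allowed for $S$ and $S'$. Under $S$, the probability of a pair is proportional to $\prod_PZ_{R_P}(h,y_{\partial P})$ times factors that involve only $h$ and $y_H$. The same holds under $S'$, with $R'_P$ in place of $R_P$. By (6), the two laws agree within a factor $e^{2n\eta}$. Their total variation distance is at most $Cn\eta$.

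**Comparing the conditional expectations.** Fix $h$, $y_H$ and the signs at the new nodes. By (T2), under $S$ we have
$$B_h(F^h+\xi)=y_0+\sum_PV_P,$$
where the vectors $V_P=B_hF^h_P$ are independent. Under $S'$ we have the same expression, with the same $y_0$ and independent vectors $V_P'$. Let $\mu_P=\mathbb EV_P$.

Each $P$ is connected and avoids $H_h$, so Theorem 2(a) gives $\operatorname{tr}\Sigma_P\le r$ in the field of $(S,h)$. Since $|\partial P|\le2$, (T1) gives $\mathbb E|V_P-\mu_P|^2\le r/p^2$. Applying Lemma 2 to each coordinate, we get
$$\mathbb E|V_P-\mu_P|^8\le C .$$

By Lemma 5, $|B_hf|\le C$ for every $f\in\Gamma_{R_P}(h)$. Hence $|\mu_P|\le Cn$, and we may apply (6) to the coordinates of $B_h/C$. The mixed moments of degree at most $8$ of $V_P$ and $V_P'$ thus differ by at most $C\eta$. Those of $V_P-\mu_P$ and $V_P'-\mu_P$ then differ by at most $Cn^8\eta=Cn^{-2}$. As $|y|^8$ is a polynomial of degree $8$, we also get $\mathbb E|V_P'-\mu_P|^8\le C$.

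Now replace $V_P$ by $V_P'$, one component at a time. Condition on the sum $y$ of $y_0$ and the other components, and expand $\varphi_h$ around $y+\mu_P$ to order $7$. The expectations of the two Taylor polynomials differ by at most $Cn^{-2}$. Each remainder has expected absolute value at most $C\rho^{-8}$. There are $O(K)$ components and $K<n$, so the total change in the conditional expectation of $\Phi$ is at most
$$CK\,(n^{-2}+\rho^{-8})\le CK^{-1/3}.$$

Combining both comparisons with (9), and using $\rho/\sqrt K=K^{-1/3}$, we obtain
$$\operatorname{val}(S')\ \ge\ \operatorname{val}(S)-CmK^{-1/3}\ \ge\ \operatorname{val}(S)-\varepsilon$$
for large enough $C_0$. ∎

### A.7 Proof of Proposition 1

In all four parts, $x$ is the all-ones instance.

**Part 1.** Given a graph, take one uniform feature per vertex. Accept if $z_v+z_w\ge1$ for every edge $vw$, which is a convex condition on one linear form per edge. Vertex covers have value $1$, and all other sets have value at most $3/4$. A $0.1$-optimal $0.9$-SR is therefore a minimum vertex cover.

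**Part 2.** There is a rational $c_0\in(0,1)$ for which it is NP-hard to distinguish cubic graphs $(V,E)$ with a vertex cover of size $k$ from those with none of size at most $(1+c_0)k$ (Chlebík and Chlebíková, 2006). We may assume that $k\ge|E|/3$ and that $|E|$ is large. Let $\kappa=c_0/10^5$.

Take independent uniform features $z_v$ for $v\in V$. For each edge $e=vw$, the feature $z_e$ equals $z_v\vee z_w$, flipped independently with probability $\kappa$. This graphical model has degree at most $6$ and entries at least $\kappa$. The linear model accepts if at most $2\kappa|E|$ edge features are $0$. A vertex cover has value $1-o(1)$. It suffices to show that in the negative case every $S$ with $|S|\le k$ has value $o(1)$.

Replace each edge feature in $S$ by one of its endpoints. The resulting vertices miss more than $c_0k\ge c_0|E|/3$ edges. For a missed edge $e=vw$, none of $z_v,z_w,z_e$ is fixed by $S$. Let $N_e$ consist of $v$, $w$ and their neighbours. It has at most $6$ vertices, and each vertex lies in at most $9$ such sets. So we can choose at least $c_0|E|/162$ missed edges whose sets $N_e$ are disjoint.

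Fix a chosen edge $e$. Condition on $z_S=x_S$, on the vertex features outside $N_e$, and on the flips of the other chosen edges. Consider the assignment to $N_e$ with $z_v=z_w=0$ and all other values $1$. It gives a true disjunction to every edge other than $e$ that touches $N_e$. Hence it is a most likely assignment, and its probability is at least $1/64$. With probability at least $1/128$, it occurs and $z_e$ is not flipped, so that $z_e=0$.

The number of zero edge features therefore dominates a binomial variable of mean at least $c_0|E|/20736$. This mean exceeds $4\kappa|E|$, so $\operatorname{val}(S)=o(1)$.

**Part 3.** Take a Subset Sum instance with positive integers $w_1,\dots,w_d$, where $d\ge10$, and target $t<\sum_iw_i$. Let the features be independent with $\Pr[z_i=1]=1/d^2$. Accept if $w\cdot z\in\{t,\sum_iw_i\}$, so that $r=1$ and $m=2$.

With probability at least $0.9$, all features outside $S$ are $0$. Hence $\operatorname{val}(S)\ge0.9$ if $S=[d]$ or $\sum_{i\in S}w_i=t$, and $\operatorname{val}(S)\le0.1$ otherwise. The output differs from $[d]$ exactly when the instance has a solution.

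**Part 4.** Modify Part 3 by making each $z_i$ uniform and giving it $\lceil2\log_2d\rceil$ new features as children. Each child independently equals $1$ with probability $1/3$ if $z_i=1$, and with probability $2/3$ if $z_i=0$. Acceptance now also requires all children to be $1$, which uses a second linear form.

A set that omits a child has value at most $2/3$. Once all children are fixed, each free $z_i$ equals $1$ with probability at most $1/d^2$, and the argument of Part 3 applies. ∎

### A.8 Proof of Proposition 2

Deciding whether some $k$ of the integers $w_1,\dots,w_d$ sum to $t$ is $\mathrm W[1]$-hard with parameter $k\geq 1$ (Downey and Fellows, 1995).

**Part 1.** Let $x$ be the all-zeros instance. Accept $z$ if it has fewer than $k$ ones, or if it has exactly $k$ ones and $w\cdot z=t$. This is a function of four perceptrons. Denote its value function by $\operatorname{val}_1$.

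A set has value $1$ if it leaves fewer than $k$ features free, or if its free features form a solution. Every other set has value at most $1-2^{-k-1}$. For $\delta=1$ and $\varepsilon=2^{-k-2}$, an $\varepsilon$-optimal $\delta$-SR thus leaves $k$ features free exactly when a solution exists.

**Part 2.** Let $q=(2k+1)^24^{k+3}$. Add a second block of $2q+1$ features, all $0$ in $x$, and also require that at most $q$ of them equal $1$. The new instance has size $2^{O(k)}$ times a polynomial.

A set $S$ consisting of $S_1$ in the first block and $j$ features in the second has value $\operatorname{val}_1(S_1)\,a_j$, where
$$a_j=\Pr\big[\operatorname{Bin}(2q+1-j,\tfrac12)\le q\big].$$
We have $a_0=1/2$ and
$$0\le a_{j+1}-a_j=\tfrac12\Pr\big[\operatorname{Bin}(2q-j,\tfrac12)=q\big]\le\frac1{\sqrt q}=\frac{2^{-k-3}}{2k+1}.$$

Let $S$ be a minimum $\delta^\star$-SR with $\delta^\star\in[0.7,0.8]$. Both factors of its value are at least $0.7$. This forces $j\ge2k+1$. It also forces $S_1$ to leave at most $2k$ features free, since otherwise the first block has more than $k$ ones with probability at least $1/2$.

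Suppose that $\operatorname{val}_1(S_1)<1$. Then $\operatorname{val}(S)\le a_j-2^{-k-2}$. Fix the whole first block, and free $2k+1$ features of the second. The resulting set is smaller than $S$ and has value at least $a_j-2^{-k-3}>\operatorname{val}(S)$, a contradiction.

Hence $\operatorname{val}_1(S_1)=1$, and by minimality $S_1$ is a smallest set with this property. As in Part 1, its size decides the instance. ∎
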